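# Integer Pool Designs for Prevalence Estimation under a Budget: A Cube-Root Law and Its Diophantine Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pooled prevalence survey with budget $B$ tests $n$ pools of $m$ specimens at cost $n(c_f+c_vm)$. For perfect tests and real-valued $n$, Nguyen, Bish and Bish showed that the design of least asymptotic variance follows a threshold policy that uses every affordable pool size. We ask how many designs remain when $n$ must be an integer. Let $b=B/c_v$. When $c_f/c_v$ and $B/c_f$ both grow faster than $b^{1/3}$, the number is $(C_*+o(1))b^{1/3}+\Theta(R)$. Here $C_*$ is an absolute constant, and $R$ is an explicit measure of how well $s=Bc_v/c_f^2$ is approximated by rationals. For fixed $s$, the number is asymptotic to $C_*b^{1/3}$ if and only if $d^3\operatorname{dist}(ds,\mathbb Z)\to\infty$ as $d\to\infty$, and it has order $b^{3/8}$ if $s$ is rational. In the same growth regime, for a prevalence drawn uniformly from a range of order $c_v/c_f$, the relative cost of integrality has a limit law at scale $b^{-2/3}$. Rounding the relaxed solution does not achieve this scale.

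**Keywords:** testing pool design, prevalence estimation, parametric integer programming, Diophantine approximation, random lattices.

## 1 Introduction

Surveys of rare infections commonly test specimens in pools, because a single assay can then cover many subjects. The precision of the prevalence estimate depends on the pool size, and the best size depends on the prevalence [11, 16]. A laboratory therefore needs a policy, that is, a list of designs together with the range of prevalences for which each should be used.

Liu et al. [11] compare pool sizes through prevalence thresholds. Huang et al. [8] incorporate costs using approximate design theory. Nguyen, Bish and Bish [12] choose the pool size and the number of pools jointly under a budget, and formulate this choice as an integer program. They characterize the optimal policy after allowing the number of pools to be real. In that policy the pool size falls one unit at a time as the prevalence rises, so the number of designs is linear in the budget. They solve the integer program numerically, one prevalence at a time. The classical theory of rounding [14] does not describe its solution, since there the support points stay fixed and the sample size is given.

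We ask which part of this structure survives integrality. How many designs are optimal for some prevalence, and how much precision does integrality cost? We answer both questions asymptotically when neither the number of pools nor their size is too small relative to the other (Definition 1). The count is the sum of two terms (Theorem 1). One is a universal constant times $(B/c_v)^{1/3}$. The other depends on rational approximations to $Bc_v/c_f^2$, and it can dominate. This gives a necessary and sufficient arithmetic condition for the cube-root law (Corollary 1). Theorem 2 gives the limit law of the integrality gap. For fixed costs and a growing budget we prove only an upper bound, $o(B^{1/3})$.

The closest mathematical work concerns integer hulls. Balog and Bárány [3], improving on Alcántara et al. [1], show that the integer hull of $\{xy\ge b\}$ has order $b^{1/3}\log b$ vertices. For discs, the order is found in [2] and an averaged asymptotic formula in [4]. These results do not count optimal designs. Our feasible points lie on the nonconvex side of a hyperbola, and long runs of collinear designs can all be optimal. Such runs produce the second term.

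We borrow three ideas. Sorting lattice segments by length and rational slope goes back to Jarník [10]; see also Huxley [9]. The use of four consecutive lattice points comes from Swinnerton-Dyer [15], and Petrov [13] obtains a related saving over Jarník's bound. Our use of Ratner's theorem on affine lattices follows Elkies and McMullen [7].

Section 2 states the model, and Section 3 gives general properties of the integer policy. Section 4 contains the main results. Section 5 revisits the West Nile virus example of [12], and Section 6 concludes. Supporting results and all proofs are in the Appendix.

## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

We keep the assumptions of [12]. Tests are perfect, specimens are independently infected with probability $p$, and all pools have the same size. A test costs $c_f$ and a specimen costs $c_v$, where $c_f>c_v>0$ and $B\ge c_f+c_v$. Put
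$$b=\frac{B}{c_v},\qquad \gamma=\frac{c_f}{c_v},\qquad N=\frac{B}{c_f},\qquad s=\frac N\gamma,\qquad \nu(x)=\frac{b}{x+\gamma}.$$
Thus $b=\gamma N$, the budget constraint is $n\le\nu(m)$, and $\nu'(0)=-s$. With $\lambda=-\log(1-p)$, the asymptotic variance of the maximum likelihood estimator is
$$\sigma^2(m,n;p)=\frac{(1-p)^2}{n\,g(m,\lambda)},\qquad g(x,\lambda)=\frac{x^2}{e^{\lambda x}-1}.$$
Constants in $O$, $\ll$ and $\asymp$ are absolute unless stated otherwise. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

**Definition 1.** A sequence of instances is *balanced* if $b\to\infty$, $\gamma/b^{1/3}\to\infty$ and $N/b^{1/3}\to\infty$.

Examples are $b\to\infty$ with $s$ fixed, and $N=\gamma^a\to\infty$ with $1/2<a<2$. A sequence with fixed costs is not balanced.

### 2.2 Models for Pool Design Optimization

The *integer model*, called *D-J* in [12], minimizes $\sigma^2$ over positive integers $m,n$ with $n\le\nu(m)$. The *relaxed model* allows real $n>0$ and integer $m\le b-\gamma$. The robust model of [12] is the integer model at the largest admissible prevalence, provided this is at most $1/2$.

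Let $\psi(y)=y/(1-e^{-y})$, so that $\psi(0+)=1$ and $1/2<\psi'<1$. We have
$$x\,\partial_x\log\big(\nu(x)g(x,\lambda)\big)=1+\frac{\gamma}{x+\gamma}-\psi(\lambda x).\tag{1}$$
The right side is strictly decreasing, so $\nu g$ is strictly unimodal. Its maximizer $t$ satisfies $\lambda t=\xi(t/\gamma)$, where $\xi$ is defined by
$$\psi(\xi(z))=1+\frac1{1+z}.$$
The map $p\mapsto t$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and we often use $t$ as the parameter. The *loss* of a feasible design is the logarithm of the ratio of its variance to the minimum over real $m,n>0$. It equals
$$\log\frac{\nu(m)}{n}+E(m,t),\qquad E(x,t)=\log\frac{\nu(t)g(t,\lambda)}{\nu(x)g(x,\lambda)}.\tag{2}$$
Both terms are nonnegative.

## 3 Properties of the Integer Policy

The threshold form of the policy persists, by the single-crossing property used in [11, 12].

**Proposition 1.** There are designs $(m_i,n_i)$, $1\le i\le\Lambda$, with $m_1<\dots<m_\Lambda$ and $n_i=\lfloor\nu(m_i)\rfloor$, and thresholds $1=\pi_0>\pi_1>\dots>\pi_\Lambda=0$, such that $(m_i,n_i)$ is the unique optimum of the integer model for $\pi_i<p<\pi_{i-1}$.

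Our object of study is $\Lambda$. Its analogue in the relaxed model is $\lfloor b-\gamma\rfloor$ [12, Theorem 1].

**Definition 2.** For a reduced fraction $k/d\ge0$, let
$$r(k/d)=\min\left\{\frac{\gamma}{N^{1/4}d^{5/4}},\ \frac{N^{1/2}}{d^{3/2}\,|s-k/d|}\right\},$$
where the second entry is infinite if $s=k/d$. The *resonance index* of the instance is $R=\max_{k/d}r(k/d)$.

When $s$ is close to $k/d$, giving up $k$ small pools pays almost exactly for $d$ more specimens in each remaining pool. The policy can then repeat this exchange many times, and $r(k/d)$ measures how many.

**Proposition 2.** Along any sequence with $N\to\infty$, we have $\Lambda\ll b^{1/3}+R$. If $c_f$ and $c_v$ are fixed and $B\to\infty$, then $\Lambda=o(B^{1/3})$.

## 4 Pool Design Optimization

### 4.1 The Number of Optimal Designs

The constant in our main result comes from a limiting problem. Let $\mathcal L$ be a random translate of a unimodular planar lattice, distributed according to the probability measure invariant under $\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$ (Haar measure). For $\kappa>0$ and $h\in\mathbb R$, consider
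$$\text{minimize}\quad X^2-Y+\kappa(X-h)^2\qquad\text{over }(X,Y)\in\mathcal L,\ Y\le X^2.\tag{3}$$
Lift each feasible point to $(X,(1+\kappa)X^2-Y)$. The lifts form a locally finite set on or above the graph of $\kappa X^2$, unbounded in both horizontal directions. As $h$ varies, the unique solutions of (3) correspond to the vertices of its lower convex hull.

Let $u_\kappa$ be the horizontal length of the hull edge over $X=0$, and let $W_\kappa$ be the optimal value at $h=0$. Both are almost surely positive and finite. Define
$$\kappa(z)=\frac12\left[\frac1z+\Big(1+\frac1z\Big)^2\xi(z)\psi'(\xi(z))\right],\qquad C_*=\int_0^\infty\mathbb E\left[\frac1{u_{\kappa(z)}}\right]\frac{dz}{1+z}.$$

**Theorem 1.** We have $0<C_*<\infty$. There are absolute constants $c,C>0$ such that, along every balanced sequence,
$$cR-o(b^{1/3})\ \le\ \Lambda-C_*b^{1/3}\ \le\ CR+o(b^{1/3}).$$
In particular, along such a sequence, $\Lambda\sim C_*b^{1/3}$ if and only if $R=o(b^{1/3})$.

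The first term does not involve the test cost $c_f$. The second has a simple description when $s$ is held fixed.

**Corollary 1.** Fix $s=Bc_v/c_f^2>0$ and let $b\to\infty$ through the reals.

1. $\Lambda\sim C_*b^{1/3}$ if and only if $d^3\|ds\|\to\infty$ as the integer $d\to\infty$. This holds for almost every $s$.
2. If $s$ is rational, then $\Lambda\asymp_s b^{3/8}$.
3. If $s$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then
$$\limsup_{b\to\infty}\frac{\log\Lambda}{\log b}=\max\left\{\frac13,\frac{3\mu-2}{8\mu-2}\right\},$$
where the last fraction means $3/8$ if $\mu=\infty$.

### 4.2 The Cost of Integrality

Let $m_{\rm int},m_{\rm rel}$ be the optimal pool sizes in the two models, and let $\sigma^2_{\rm int},\sigma^2_{\rm rel}$ be the optimal variances. For an integer $j\ge0$, let $\sigma_j^2$ be the least variance of a feasible integer design with $|m-m_{\rm rel}|\le j$. The case $j=0$ is ordinary rounding.

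**Theorem 2.** Consider a balanced sequence. Let $p=\theta/\gamma$, where $\theta$ is uniform on a fixed nondegenerate compact interval in $(0,\infty)$. Define $z$ by $\xi(z)/z=\theta$, and take $\mathcal L$ independent of $z$.

1. $b^{2/3}(\sigma^2_{\rm int}/\sigma^2_{\rm rel}-1)$ converges in law to $W_{\kappa(z)}$.
2. $(m_{\rm int}-m_{\rm rel})b^{1/3}/\gamma$ converges in law to an almost surely nonzero random variable.
3. For every fixed $j$, $b^{2/3}(\sigma^2_j/\sigma^2_{\rm rel}-1)\to\infty$ in probability.

Thus the relaxation approximates the optimal variance closely, while the distance between the two optimal pool sizes tends to infinity in probability.

## 5 Case Study: West Nile Virus in Mosquitoes

The example in [12] has $c_f=72$, $c_v=4$ and $B=8160$, so $b=2040$ and $\gamma=18$. It is too small to test the asymptotics, but it already shows skipped pool sizes.

The designs $(12,68)$ and $(16,60)$ both spend the whole budget. They tie when $y=e^{4\lambda}$ solves $51y^3=29(y^2+y+1)$, which gives $p\approx0.0676$. The values of $ng(m,\lambda)$ at this prevalence are below; larger is better.

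| $(m,n)$ | (12,68) | (13,65) | (14,63) | (15,61) | (16,60) |
|---|---|---|---|---|---|
| $ng(m,\lambda)$ | 7438 | 7400 | 7418 | 7387 | 7438 |

By unimodality of $\nu g$, all sizes outside $[12,16]$ are worse. The policy therefore jumps from 16 to 12, and sizes 13, 14 and 15 are never optimal. The relaxed model selects 14 at this prevalence.

The numerical effects are small but visible. For an upper prevalence bound of $0.03$, Table 2 of [12] lists $(25,47)$ as the robust joint design, with $ng\approx25735$. The feasible design $(22,51)$ has $ng\approx25862$, about $0.5\%$ better.

## 6 Conclusions and Future Research Directions

Integrality preserves the threshold form of the optimal policy but, along balanced sequences, removes all but a vanishing fraction of its designs. The number that remain is governed by a random lattice and by rational approximations to $Bc_v/c_f^2$.

We have not evaluated $C_*$ numerically, and our proof gives no rate of convergence. The order of $\Lambda$ for fixed costs also remains open.

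## Appendix

### Appendix A: Summary of Notation

*Step $i$* is the segment from $(m_i,n_i)$ to $(m_{i+1},n_{i+1})$. Its *length* is $u=m_{i+1}-m_i$. Its slope is $-\alpha$, where $\alpha=k/d\ge0$ is in lowest terms, so $d$ divides $u$. Both endpoints are optimal at $p=\pi_i$, and $\lambda_i,t_i$ denote the corresponding parameters. The level curve through the endpoints is
$$G_i(x)=n_i\,g(m_i,\lambda_i)/g(x,\lambda_i).$$

A *block* is an interval $[M,2M]$. It contains step $i$ if it contains $[m_i,m_{i+1}]$. For a block, put
$$H=\frac b{M+\gamma},\quad \eta=\frac{\gamma}{M+\gamma},\quad A=\frac H{M^2},\quad A_0=\frac{H}{(M+\gamma)^2},\quad L=A^{-1/3}.$$
Then $H=\eta N$ and $M/L=(HM)^{1/3}$. On $[M/2,4M]$ we have $\nu''\asymp A_0\le A$. When a range is cut into dyadic blocks, only $O(\log b)$ steps cross a cut, and we absorb these in the error terms.

Finally, put $\ell=\ell(t)=(t+\gamma)b^{-1/3}$ and
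$$T_t(x,y)=\Big(\frac{x-t}{\ell},\ \ell\big[y-\nu(t)-\nu'(t)(x-t)\big]\Big),\qquad \mathcal L_t=T_t\mathbb Z^2.$$
The map $T_t$ preserves area and sends the budget curve to $Y=X^2/(1+b^{-1/3}X)$.

### Appendix B: Supporting Results

Lemmas 1 and 2 hold for all instances. Lemmas 3–5 hold eventually along any sequence with $N\to\infty$. Lemmas 6 and 7 concern balanced sequences.

**Lemma 1.** The function $G_i$ is strictly convex, and $G_i\le\nu$ on $[m_i,m_{i+1}]$. No integer point with $x>0$ satisfies $G_i(x)<y\le\nu(x)$. If step $i$ is in a block, then $\lambda_iM\ll\eta$, and on $[M/2,4M]$,
$$G_i'(x)=-\frac{n_im_i}{x^2}(1+O(\eta)),\qquad G_i''(x)=\frac{2n_im_i}{x^3}(1+O(\eta)).$$

**Lemma 2.** Throughout any step in a block, $|\nu'(x)+\alpha|\ll(A/d)^{1/2}+Au$.

**Lemma 3.** Fix $0<z_1\le1$.

1. For $0<\varepsilon\le1$, a block with $M\ge z_1\gamma$ contains $O_{z_1}(\varepsilon^{1/2}b^{1/3})$ steps of length at most $\varepsilon L$.
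2. The number of steps with $m_i\le z_1\gamma$ is $O\big((z_1b)^{1/3}+R+b^{0.31}\big)$.

**Lemma 4.** A block with $M\ge\gamma$ contains $O\big(b^{1/3}(\eta^{1/34}+b^{-1/340})\big)$ steps.

**Lemma 5.** If $R\ge b^{0.3}$, then $\gg R$ steps satisfy $m_{i+1}\le\gamma N^{-1/4}$.

**Lemma 6.** Fix $0<z_1<z_2$, and give $t\in[z_1\gamma,z_2\gamma]$ density proportional to $1/(t+\gamma)$. Then $(t/\gamma,\mathcal L_t)$ converges in law to an independent pair whose second member has Haar distribution.

Call an affine lattice *$\kappa$-generic* if none of its points lies on $X=0$ or on $Y=X^2$, no two lifts share a coordinate, and no three lifts are collinear. For given points of $\mathbb Z^2$, each excluded event is a proper analytic condition on the affine map. For three lifts, the condition is that the second divided difference of $Y$ equals $1+\kappa$, which diagonal rescaling destroys. Hence almost every affine lattice is $\kappa$-generic.

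**Lemma 7.** Suppose $t/\gamma\to z\in(0,\infty)$ and $\mathcal L_t\to\mathcal L$, where $\mathcal L$ is $\kappa(z)$-generic. Let $u(t)$ be the length of the step with $m_i\le t<m_{i+1}$. Then $u(t)/\ell\to u_{\kappa(z)}$, and $b^{2/3}$ times the optimal loss at $t$ tends to $W_{\kappa(z)}$. The image under $T_t$ of the optimal design tends to the solution of (3) at $h=0$.

### Appendix C: Proofs

**Proof of Proposition 1:** Only the finitely many designs $(m,\lfloor\nu(m)\rfloor)$ can be optimal. For $m<m'$,
$$\partial_\lambda\log\frac{g(m',\lambda)}{g(m,\lambda)}=\frac{\psi(\lambda m)-\psi(\lambda m')}{\lambda}<0.$$
So two candidates tie at most once, and the smaller pool wins at larger $\lambda$. The optimum is therefore unique outside a finite set, and its size is nonincreasing in $\lambda$. A design that is optimal on both sides of a point cannot tie there, since a tie is a strict crossing. □

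**Proof of Lemma 1:** The function $G_i$ is a positive combination of $x^{-1},1,x,x^2,\dots$, so it is strictly convex. The set $\{G_i\le\nu\}$ is a superlevel set of $\nu g$, hence an interval, and it contains $m_i$ and $m_{i+1}$. An integer point with $G_i(x)<y\le\nu(x)$ would be a feasible design better than the optimum.

Write $(m,n)=(m_{i+1},n_{i+1})$ and $\lambda=\lambda_i$, so $m\ge2$. If $m\le10\gamma$, comparison with $(\lfloor m/2\rfloor,n)$ gives $1\le9e^{-\lambda m/2}$. Hence $\lambda m\ll1\ll\eta$. If $m>10\gamma$, compare with the feasible design $(m',2n)$, where $m'=\lfloor(m-\gamma)/2\rfloor\ge(m-3\gamma)/2$. This gives
$$1\ge\frac{2g(m',\lambda)}{g(m,\lambda)}\ge\Big(1-\frac{3\gamma}m\Big)^2\frac{e^{\lambda m/2}+1}{2}\ge\Big(1-\frac{3\gamma}m\Big)^2\Big(1+\frac{\lambda m}4\Big),$$
so $\lambda m\ll\gamma/m\ll\eta$.

The derivative estimates follow from $G_i(x)=n_im_iF(\lambda x)/(xF(\lambda m_i))$, where $F(y)=(e^y-1)/y$. □

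**Proof of Lemma 2:** Choose $x_1$ in the step with $G_i'(x_1)=-\alpha$. Put $f=\nu-G_i$ and $\rho=|f'(x_1)|$. By Lemma 1, $f(x_1)\ge0$ and $\rho\ll AM$, and both $\nu''$ and $G_i''$ are $O(A)$ on $[M/2,4M]$.

Move from $x_1$ a distance $c_0\rho/A$ in the direction in which $f$ increases, where $c_0$ is a small absolute constant. We reach a point $x_0\in[M/2,3M]$ with $f(x_0)\gg\rho^2/A$. On $[x_0,x_0+d]$, both curves have slope $-\alpha+O(\rho+Ad)$.

The lines $dy+kx=j$, $j\in\mathbb Z$, are $1/d$ apart vertically, and each carries integer points at horizontal spacing $d$. If $f(x_0)$ exceeded a large multiple of $1/d+(\rho+Ad)d$, one of these lines would run strictly between the curves over $[x_0,x_0+d]$. That contradicts Lemma 1. Therefore
$$\rho^2\ll A/d+\rho Ad+A^2d^2,$$
and $\rho\ll(A/d)^{1/2}+Ad$. Finally, $d\le u$, and $\nu'$ varies by $O(Au)$ along the step. □

**Proof of Lemma 3:** Consider the steps in a block with $u\le\varepsilon L$ and $D\le d<2D$, where $D$ is a power of 2. Since $Au\le(A/d)^{1/2}$, Lemma 2 gives $|\nu'+\alpha|\le\delta$ along each of them, for some $\delta\asymp(A/D)^{1/2}$. Each slope is therefore used by $O(\min(M,\delta/A_0)/D)$ of these steps.

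The slopes lie in an interval of length $O(\omega)$, where $\omega=A_0M+\delta$, and they are $1/(4D^2)$-separated. Whenever $D^2\omega\gg1$, the number of steps is thus
$$\ll D\omega\min(M,\delta/A_0)\ll D\delta M\ll M(AD)^{1/2}.\tag{4}$$
The sum of (4) over $D\le\varepsilon L$ is $O(\varepsilon^{1/2}M/L)$.

*Part 1.* Constants may depend on $z_1$. A slope $\alpha=0$ would give $H/M\ll H^{1/2}/M$, so $H\ll1$. It would also make $G_i'$ vanish on the step, so $\eta\gg1$ by Lemma 1. This contradicts $H=\eta N$ and $N\to\infty$. Hence $1/(2D)\le\alpha\ll\omega$, so (4) always applies. Since $M/L\le b^{1/3}$, Part 1 follows.

*Part 2.* Use the blocks $M=2^{-j}z_1\gamma$, $j\ge1$, and take $\varepsilon=1$. Here $H\asymp N$ and $A_0\asymp N/\gamma^2$. A block has at most $M/L$ steps longer than $L$. These steps and those covered by (4) number $\ll\sum_M(NM)^{1/3}\ll(z_1b)^{1/3}$.

Bound (4) applies whenever two slopes occur for a pair $(M,D)$. So only $O(\log^2b)$ slopes remain. The remaining steps with slope $-\alpha=-k/d$ lie over the set
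$$\{0<x\le\gamma:\ x|\phi(x)|\le V\},\qquad \phi=\nu'+\alpha,\quad V\asymp(N/d)^{1/2}.$$
Here $\phi'\asymp A_0$ and $|\phi(0)|=|s-\alpha|=:\vartheta$. We bound the measure of this set in two ways.

Splitting at $x=(V/A_0)^{1/2}$ bounds it by $O((V/A_0)^{1/2})$. For the second bound, suppose $\vartheta>0$. Points with $|\phi(x)|\ge\vartheta/2$ satisfy $x\le2V/\vartheta$. The other points satisfy $x\gg\vartheta/A_0$, and hence $|\phi(x)|\ll VA_0/\vartheta$. The measure is therefore also $O(V/\vartheta)$. Dividing by $d$, we see that this slope contributes $O(r(\alpha))$ steps.

It remains to show that at most four fractions have $r\ge T:=b^{0.3}$, since the others contribute $O(T\log^2b)$. By the first entry in Definition 2, a fraction with $r\ge T$ satisfies
$$Nd/T^2\le b^{4/5}T^{-14/5}=b^{-0.04}.\tag{5}$$
Order these fractions so that $d_1\le d_2\le\cdots$. The second entry gives $1/(d_jd_{j+1})\le2N^{1/2}d_j^{-3/2}/T$. Thus $y_j=4Nd_j/T^2$ satisfies $y_{j+1}\ge y_j^{1/2}$. Since $y_1\ge b^{-0.6}$, a fifth fraction would have $y_5\ge b^{-0.0375}$, contradicting (5) for large $b$. □

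**Proof of Lemma 4:** Here $A\asymp A_0$ and $M/L\asymp b^{1/3}$. Lemma 3 bounds the count by $O(b^{1/3})$, so we may assume that $\eta$ is small. Then every step lowers $n$, by Lemma 1, and the block has at most $H$ steps. So we may also assume $H\ge b^{0.3}$. Put
$$U=\min(\eta^{-1},b^{1/10})^{1/17},\qquad\varepsilon=U^{-15}.$$
We show that the block has $O(b^{1/3}U^{-1/2})$ steps.

At the common endpoint of steps $i-1$ and $i$, the slope of the level curve drops by
$$\frac{n_i}{m_i}\big[\psi(\lambda_{i-1}m_i)-\psi(\lambda_im_i)\big]\in\big[0,\ n_i(\lambda_{i-1}-\lambda_i)\big].$$
By Lemma 1, these drops sum to $O(\eta AM)$ over the block.

Call three consecutive steps *regular* if their lengths lie in $[L/U,UL]$ and both intervening drops are at most $\varepsilon AL/U$. Using Lemma 3 for short steps, the number of irregular triples is
$$\ll b^{1/3}\big(U^{-1}+U^{-1/2}+\eta U/\varepsilon\big)\ll b^{1/3}U^{-1/2}.$$

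Take a regular triple starting at pool size $m$, with step vectors $(u_j,-v_j)$, $j=1,2,3$. Put $\alpha_j=v_j/u_j$, $l=mb^{-1/3}$ and $a_j=u_j/l$. The quantities $\eta$, $1/H$ and $Ub^{-1/3}$ are all $O(\varepsilon)$. By Lemma 1, the level curves over these steps satisfy $G'=-bm^{-2}(1+O(\varepsilon))$ and $G''=2l^{-3}(1+O(\varepsilon))$. Together with the bound on the drops, this gives
$$\alpha_j-\alpha_{j+1}=(u_j+u_{j+1})\,l^{-3}(1+O(\varepsilon)).$$
Let $\Delta_{jk}=v_ju_k-v_ku_j$. Up to factors $1+O(\varepsilon)$, the integers $\Delta_{12},\Delta_{23},\Delta_{13}$ therefore equal
$$P=a_1a_2(a_1+a_2),\qquad Q=a_2a_3(a_2+a_3),\qquad S=a_1a_3(a_1+2a_2+a_3).$$
In particular they are positive and $O(U^3)$, so the triple $\Delta$ has $O(U^9)$ possible values. Direct expansion gives
$$\Big(\frac{a_3}{a_1}\Big)^2=\frac{Q(Q+S)}{P(P+S)},\qquad \frac{a_2}{a_1}=\frac{Q+Pa_3/a_1}{S},\qquad a_1^3=\frac{P}{(a_2/a_1)(1+a_2/a_1)}.$$
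Thus $a_1=\Phi(P,Q,S)$, where $\Phi$ uses only sums, products, quotients and roots of positive numbers. These operations preserve relative errors $O(\varepsilon)$. Hence
$$u_1v_1=a_1^2l^2\alpha_1=\Phi(\Delta)^2\,b^{1/3}(1+O(\varepsilon)).\tag{6}$$

We have $1\le u_1\le UL$ and $1\le v_1\ll Ub^{1/3}/L$. Fix $\Delta$, and then fix the coordinate with the smaller range. Equation (6) shows that there are $O(Ub^{1/6}+\varepsilon U^2b^{1/3})$ possible vectors $(u_1,v_1)$ for each $\Delta$.

Since $\gcd(u_1,v_1)$ divides $\Delta_{12}$, the reduced denominator of $\alpha_1$ is $\gg L/U^4$. Lemma 2 then confines all steps with this vector to an interval of length $O(U^2L)$, so the vector occurs $O(U^3)$ times. The number of regular triples is therefore
$$\ll U^{12}\big(Ub^{1/6}+\varepsilon U^2b^{1/3}\big)\ll b^{1/3}/U.\qquad\square$$

**Proof of Lemma 5:** Let $k/d$ attain $R$. Put $M=c_0dR$ and $w=M(Nd)^{-1/2}$, where the absolute constant $c_0\le1/8$ is chosen below. Then $4M\le\gamma N^{-1/4}$ and $w=o(M)$. By (5), $d=o(w)$.

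Definition 2 and the bound $\nu''\le2N/\gamma^2$ give, for $0\le x\le4M$,
$$|\nu'(x)+k/d|\le|s-k/d|+\frac{2Nx}{\gamma^2}\le\frac{2(N/d)^{1/2}}{dR}.$$
So the strictly convex function $\zeta(x)=d\,\nu(x)+kx$ satisfies $|\zeta'|\le2c_0/w$ on this interval. A design $(x,y)$ is feasible exactly when $dy+kx\le\zeta(x)$.

Let $t\in[M,2M]$. Then $\lambda\asymp1/M$, and (1) gives $E(x,t)\asymp(x-t)^2/M^2$ on $[M/2,4M]$. The line $dy+kx=\lfloor\zeta(t)\rfloor-1$ has an integer point within horizontal distance $d$ of $t$. This point is feasible and lies at most $3/d$ below the budget curve. Its loss is $\ll1/(Nd)+d^2/M^2\ll w^2/M^2$. Since $E(\cdot,t)$ increases away from $t$, every optimal design at $t$ has $|m-t|\le C_1w$, where $C_1\ge1$ is absolute.

The steps with $t_i\in[M,2M]$ therefore have total length at least $M-2C_1w$. The function $\zeta$ takes integer values at no more than $2+8c_0M/w$ points of $[0,4M]$. Discard each step whose $t_i$ is within $2C_1w$ of such a point. The discarded length is at most $12C_1w+48C_1c_0M$. With $c_0=1/(200C_1)$, the remaining steps eventually have total length at least $M/2$.

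For a remaining step, $\lfloor\zeta\rfloor$ has a constant value $J$ within distance $2C_1w$ of $t_i$. The integer points of the line $dy+kx=J$ in that range are feasible, so they lie on or below $G_i$. They have spacing $d$, and $G_i''\ll N/M^2$. Over the step, $G_i$ can therefore fall below the line by at most $O(Nd^2/M^2)=o(1/d)$.

Both endpoints of the step are feasible and lie on $G_i$, so they lie on this line. An integer point between them would be feasible and strictly above $G_i$, which is impossible. Hence the step has length $d$. There are at least $M/(2d)=c_0R/2$ such steps. □

**Proof of Lemma 6:** It suffices to show that $\mathcal L_t$ tends to Haar distribution, since applying this to subintervals gives independence. Constants may depend on $z_1,z_2$. We use two classification theorems.

* (Dani [5].) An ergodic invariant probability measure for the vertical shear flow on unimodular planar lattices is either Haar measure or is carried by lattices with a nonzero vertical vector.
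* (Ratner [6].) Let $\mathcal G$ be a Lie group and $\Gamma$ a discrete subgroup. An ergodic invariant probability measure for a one-parameter unipotent subgroup acting on $\mathcal G/\Gamma$ is the invariant measure on a closed orbit of a closed subgroup $\mathcal H$ containing that one-parameter subgroup.

*Tightness.* The linear part of $\mathcal L_t$ consists of the vectors $(i/\ell,\ \ell(|\nu'(t)|i-j))$, $i,j\in\mathbb Z$. The variable $|\nu'(t)|$ is $\asymp s$ and has density $O(1/s)$. Put $\ell_0=\gamma b^{-1/3}\asymp\ell$. Balance gives $\ell_0\to\infty$ and $s\ell_0\to\infty$.

Fix $\varepsilon,K>0$. For large $b$, a nonzero vector with $|X|<\varepsilon$ and $|Y|<K$ must have, up to sign, $1\le i\ll\varepsilon\ell_0$ and $1\le j\ll si$. Each such pair qualifies with probability $O(K/(is\ell_0))$, so the total probability is $O(\varepsilon K)$. Mahler's compactness criterion gives tightness, because the translations of a lattice form a compact torus.

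Let $\mathsf P$ be a subsequential limit. The event just bounded is open, so the same bound holds under $\mathsf P$. Letting $\varepsilon\to0$ for each $K$, we find that $\mathsf P$-almost surely the linear part has no nonzero vertical vector.

*Invariance.* The variable $b^{1/3}\log(t+\gamma)$ is uniform on an interval whose length tends to infinity. Increase it by a fixed $h$, and call the new parameter $t'$. The affine map $T_{t'}T_t^{-1}$ depends only on $h$ and $b$, and it converges to
$$\varphi_h(X,Y)=(X-h,\ Y-2hX+h^2).$$
Thus $\mathsf P$ is invariant under the unipotent group $(\varphi_h)$.

*Classification.* By Dani's theorem, almost every ergodic component of $\mathsf P$ projects to Haar measure on linear lattices. Apply Ratner's theorem to such a component, with $\mathcal G=\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$. The Lie algebra of $\mathcal H$ must project onto $\mathfrak{sl}_2$, since otherwise the projected orbit would be null. Its intersection with $\mathbb R^2$ is then $\mathfrak{sl}_2$-invariant, so it is $0$ or $\mathbb R^2$.

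In the first case, the Levi–Malcev theorem makes the identity component of $\mathcal H$ conjugate to $\mathrm{SL}_2(\mathbb R)$, so it fixes a point of the plane. But $\varphi_1$ has no fixed point. Hence $\mathcal H=\mathcal G$, and $\mathsf P$ is Haar measure. □

**Proof of Lemma 7:** The function $E(x,t)$ is smooth in $(x/\gamma,t/\gamma)$ and depends on nothing else. From (1),
$$\tfrac12(t+\gamma)^2\,\partial_x^2E(x,t)\big|_{x=t}=\kappa(t/\gamma).$$
Also $\ell\nu(t)=b^{2/3}$. By Taylor expansion of (2), $b^{2/3}$ times the loss of $T_t^{-1}(X,Y)$ at parameter $t+h\ell$ tends to the objective of (3) with $\kappa=\kappa(z)$. The convergence is uniform for bounded $X,Y,h$.

Conversely, suppose $h$ is bounded and a feasible design has bounded rescaled loss. Then its coordinate $X$ is bounded, because $E$ increases away from its minimum. The first term of (2) then bounds $Y$. So only finitely many points of $\mathcal L$ matter. None lies on $Y=X^2$, so the corresponding points of $\mathcal L_t$ eventually have the same feasibility status. At $h=0$ the minimizer of (3) is unique, and the assertions about the optimal loss and design follow.

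At some $h_0$, the endpoints of the hull edge over $X=0$ are the only two solutions of (3). On a small closed interval around $h_0$, every other feasible point is worse by a fixed margin. Each endpoint wins strictly at one end of that interval. The same is eventually true of the two corresponding designs. They are therefore consecutive in Proposition 1, and they lie on opposite sides of $t$. This gives $u(t)/\ell\to u_{\kappa(z)}$. □

**Proof of Proposition 2:** Apply Part 2 of Lemma 3 with $z_1=1$, and sum Lemma 4 over $M=2^j\gamma\le b$. For fixed costs, at most $b^{0.3}$ steps start below $b^{0.3}$. Lemma 4 bounds the number of the others by $O(b^{1/3-1/340}\log b)$. □

**Proof of Theorem 1:** Fix $0<z_1<1<z_2$. When $t\asymp\gamma$, rounding gives a design of loss $o(1)$, so the optimal size is $t+o(\gamma)$. Hence the steps eventually cover $[z_1\gamma,z_2\gamma]$. The number of steps in this interval is
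$$\int_{z_1\gamma}^{z_2\gamma}\frac{dt}{u(t)}+O(1)=b^{1/3}\int_{z_1\gamma}^{z_2\gamma}\frac{\ell(t)}{u(t)}\,\frac{dt}{t+\gamma}+O(1).$$
By Lemmas 6 and 7 and Skorokhod's representation theorem, $\ell(t)/u(t)$ converges in law to $1/u_{\kappa(z)}$. By Part 1 of Lemma 3, the set where $\ell(t)/u(t)>1/\varepsilon$ contributes $O_{z_1,z_2}(\varepsilon^{1/2})+o(1)$ to the last integral. We may therefore pass to the limit. The count is $(C(z_1,z_2)+o(1))b^{1/3}$, where $C(z_1,z_2)$ is the integral defining $C_*$ restricted to $[z_1,z_2]$.

Clearly $C_*>0$. Along the balanced sequence $\gamma=b^{2/5}$ we have $R\le\gamma N^{-1/4}=b^{1/4}$. Proposition 2 then bounds $C(z_1,z_2)$ uniformly, so $C_*<\infty$.

Along any balanced sequence, Lemmas 3 and 4 bound the number of steps outside the interval by
$$O\big(R+(z_1^{1/3}+z_2^{-1/34})b^{1/3}\big)+o(b^{1/3}).$$
Lemma 5 bounds it from below by $c(R-b^{0.3})$, because eventually $\gamma N^{-1/4}<z_1\gamma$. Letting $z_1\to0$ and $z_2\to\infty$ completes the proof. □

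**Proof of Corollary 1:** Constants may depend on $s$. We have $\gamma\asymp N\asymp b^{1/2}$, so Theorem 1 applies. With $\vartheta=|s-k/d|$,
$$\frac{r(k/d)}{b^{1/3}}\asymp\min\big\{b^{1/24}d^{-5/4},\ b^{-1/12}d^{-3/2}\vartheta^{-1}\big\}.\tag{7}$$
If $s$ is rational, then $R\asymp b^{3/8}$. This proves Part 2 and the rational case of Part 1.

Let $s$ be irrational. The square of the first entry in (7) times the second is $(d^4\vartheta)^{-1}$. So the minimum is at most $(d^4\vartheta)^{-1/3}$, with equality at $b=d^{-2}\vartheta^{-8}$.

If $d^3\|ds\|\to\infty$, then (7) is uniformly small for large $d$, and it tends to zero for each fixed $d$. Hence $R=o(b^{1/3})$. Otherwise $d^4\vartheta$ is bounded along infinitely many reduced fractions, and $R\gg b^{1/3}$ along the corresponding values $b\to\infty$. The condition holds for almost every $s$ by the Borel–Cantelli lemma. This proves Part 1.

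For Part 3, let $a>3/2$ and substitute $\vartheta=d^{-a}$ in (7). The first entry decreases in $d$ and the second increases. They agree when $b=d^{8a-2}$, and there $r\asymp b^{(3a-2)/(8a-2)}$. If $a>\mu$, all fractions satisfy $\vartheta\gg_a d^{-a}$, so this power bounds $R$ from above, up to a constant. If $a<\mu$, infinitely many satisfy $\vartheta\le d^{-a}$, so it bounds $R$ from below along a sequence. Let $a\to\mu$ and use $\Lambda\asymp b^{1/3}+R$. □

**Proof of Theorem 2:** We have $\xi(t/\gamma)/(t/\gamma)=-\gamma\log(1-\theta/\gamma)$, and $z\mapsto\xi(z)/z$ is a decreasing diffeomorphism of $(0,\infty)$. So the law of $t/\gamma$ converges in total variation to that of $z$, which has a continuous density on a compact interval. Reweighting Lemma 6 gives $(t/\gamma,\mathcal L_t)\Rightarrow(z,\mathcal L)$.

By unimodality, $|m_{\rm rel}-t|\le1$. The relaxed optimum thus has loss $O(\gamma^{-2})=o(b^{-2/3})$, with a constant depending on the range of $\theta$. Parts 1 and 2 now follow from Lemma 7. The limit in Part 2 is $1+z$ times the first coordinate of the solution of (3) at $h=0$, which is nonzero by genericity.

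For Part 3, fix $K,\varepsilon>0$. For large $b$, the inequality $b^{2/3}(\sigma_j^2/\sigma^2_{\rm rel}-1)\le K$ forces $\mathcal L_t$ to meet $[-\varepsilon,\varepsilon]\times[-K-1,1]$, because $\ell\to\infty$. This event is closed. Its Haar probability is at most the expected number of lattice points in the rectangle, which is the area $2\varepsilon(K+2)$. Letting $\varepsilon\to0$ proves the claim. □
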